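# Non-asymptotic Global Convergence of Natural Actor-Critic under Initial Coverage Only, with Tight Error Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural actor-critic (NAC) fits its critic on data from the current policy, while its global analysis needs accuracy on data from an optimal policy. Recent analyses connect the two by a transfer or coverage assumption on every policy that the algorithm may visit. Xu, Wang and Liang (2020) stated a guarantee that needs coverage by the initial policy only. It has sample complexity $\tilde{\mathcal O}(\epsilon^{-4})$ and error floor $\mathcal O(\sqrt\zeta)$, where $\zeta$ is the on-policy approximation error. In this paper, we determine what initial coverage guarantees for general smooth policy classes. With new stepsizes, the last iterate of their single-loop Markovian algorithm comes within $\epsilon$ of an explicit floor after $\mathcal O(\epsilon^{-2}\log^2(\epsilon^{-1}))$ samples, with no coverage or transfer assumption on later policies. Under their coverage condition the floor is $\exp(-\Theta(\sqrt{\log(1/\zeta)}))$. We prove that this order is optimal, so their stated floor needs correction. If the restart distribution covers states and the initial policy covers actions with ratio $C_{\mathcal A}$, the floor improves to $(C_{\mathcal A}^{1/(1-\gamma)}\zeta)^{1/2}$ up to lower-order factors. The exponent $1/(1-\gamma)$ is exact.

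## 1 Introduction

Actor-critic (AC) algorithms (Konda and Tsitsiklis, 2000) improve a parameterized policy with the help of a learned value estimate. In natural actor-critic (NAC) (Peters and Schaal, 2008), the critic regresses the advantage function on the score of the policy. Its coefficient vector is then the natural policy gradient (NPG) of Kakade (2001). A global guarantee for NAC has two parts: a convergence rate, and an error floor caused by the limited policy class.

Let $H=1/(1-\gamma)$. For single-loop NAC under Markovian sampling, Theorem 3 of Xu et al. (2020a) states that

$$
J(\pi^*)-\mathbb E J(w_{\rm out})\le \sqrt{H^3C_0\,\zeta'}+\mathcal O(\lambda)+\tilde{\mathcal O}(T^{-1/4}),\qquad C_0=\|\nu^*/\nu_{w_0}\|_\infty .\tag{1}
$$

Here $\zeta'$ is the on-policy regression error, $\lambda$ is a ridge parameter, and $C_0$ compares the visitation distributions of the optimal and initial policies. Later work reached the rate $T^{-1/2}$ with nested loops. That work assumes that the regression error of *every* policy is small under $\nu^*$. Naskar et al. (2026) showed that this assumption, combined with the usual Fisher non-degeneracy, already places every policy in the class within the resulting floor.

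The hypotheses of (1) do not have this defect. However, its proof replaces $\|\nu^*/\nu_{w_t}\|_\infty$ by $HC_0$. This step is invalid, because an on-policy method can lose coverage as it learns.

*We therefore ask what on-policy NAC can guarantee when only its initialization covers the optimal policy, and how quickly it reaches that guarantee.*

### 1.1 Our Contributions

We keep the NAC updates and the sampling scheme of Xu et al. (2020a), and change the stepsizes. Theorem 2 bounds the gap of the last iterate by $18\omega+\mathcal O(T^{-1/2}\log T)$, where the floor $\omega$ involves coverage only at initialization. This lowers the sample complexity from $\tilde{\mathcal O}(\epsilon^{-4})$ to $\tilde{\mathcal O}(\epsilon^{-2})$. It also removes the transfer assumption from the known $\epsilon^{-2}$ results for general policy classes. To our knowledge, such a floor was not known even for NPG with exact regression.

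Theorem 3 gives matching lower bounds on the floor for every algorithm that outputs a policy in the class. In particular, the floor in (1) is false for every $\gamma$, and no power of $\zeta'$ can replace it.

The analysis rests on two developments.

**(a)** A persistent mean-square error can remove optimal actions at some states, so coverage cannot be shown to persist. We show instead that its loss is harmless. By the time an optimal action falls below a suitable barrier, the value of its state is already nearly optimal. Approximate monotonicity then keeps it so.

**(b)** Bounding the critic's tracking error in norm loses a square root in the rate. We absorb this error into an auxiliary actor sequence. A curvature bound in terms of the advantage and a warm-up of the actor stepsize control what remains.

### 1.2 Related Work

**NAC and NPG with general policy classes.** Agarwal et al. (2021) developed the Kullback–Leibler (KL) potential analysis with a transfer error. Their critic starts its trajectories from a fixed state-action distribution, and the approximation error is measured on those trajectories. Under Fisher non-degeneracy and a uniform transfer error, Liu et al. (2020) obtained $\mathcal O(\epsilon^{-3})$ samples. Fatkhullin et al. (2023) and Mondal and Aggarwal (2024) obtained the exponent $2$ with Hessian-aided and nested-loop methods, respectively. For single-loop NAC with compatible features and average reward, Wang et al. (2024) obtained $\tilde{\mathcal O}(\epsilon^{-3})$ under conditions on all policies. The nested-loop bound of Xu et al. (2020b) uses the same coefficient $C_0$ as (1).

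Naskar et al. (2026) obtain $\tilde{\mathcal O}(\epsilon^{-2})$ without uniform Fisher non-degeneracy. They draw the regression actions from a separate exploratory policy, and assume a one-sided transfer condition on a set containing all iterates. We use neither device.

**On-policy coverage.** The closest ideas are those of Hu et al. (2022) for linear MDPs and Li and Lan (2023) for tabular MDPs. They use the KL potential to show that optimal actions retain probability, and Li and Lan obtain constants exponential in the horizon for the KL geometry. Their critic errors vanish with more samples, whereas ours persist. Huang et al. (2026) show that exact-gradient policy optimization can fail in a tabular bandit despite good initial coverage, and study reference resets. Hamza and Chen (2026) prove $\tilde{\mathcal O}(\epsilon^{-2})$ for tabular single-loop AC with off-policy data.

**Stochastic approximation.** We treat Markov noise through a Poisson equation (Benveniste et al., 1990). Our auxiliary sequence adapts the decoupling used in linear two time-scale schemes (Konda and Tsitsiklis, 2004). The coupled bounds are closed by a small-gain argument, as in Olshevsky and Gharesifard (2023). Lemma 2 is a general-class counterpart of the non-uniform smoothness bounds of Mei et al. (2021) and Ge et al. (2026).

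## 2 Preliminaries

### 2.1 Problem Formulation

Consider a Markov decision process (MDP) with standard Borel spaces $\mathcal S$ and $\mathcal A$, kernel $\mathsf P$, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\xi$. Let $V_\pi,Q_\pi\in[0,H]$ be the value functions and let $A_\pi=Q_\pi-V_\pi$. The objective is $J(\pi)=\mathbb E_\xi V_\pi$.

For trajectories started at $s$, the visitation distribution is $\nu_{\pi,s}=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathrm{Law}(s_j,a_j)$. Its average over $s\sim\xi$ is $\nu_\pi$, whose state marginal satisfies $d_\pi\ge\xi/H$.

Fix a stationary policy $\pi^*$ that is optimal from every state. It may be stochastic and need not belong to the policy class. Its quantities are written $V^*,Q^*,J^*,\nu^*,d^*$. Those of the parameterized policy $\pi_w$, $w\in\mathbb R^d$, carry the subscript $w$. Unlabeled norms are Euclidean.

### 2.2 The NAC Algorithm

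Let $\phi_w=\nabla_w\log\pi_w$ and fix $\lambda\in[0,1]$. Put $F(w)=\mathbb E_{\nu_w}[\phi_w\phi_w^\top]$ and $M(w)=F(w)+\lambda I$. The critic tracks

$$
\theta(w)=M(w)^{-1}\mathbb E_{\nu_w}[A_w\phi_w]=\arg\min_\theta\big\{\mathbb E_{\nu_w}(\phi_w^\top\theta-A_w)^2+\lambda\|\theta\|^2\big\}.
$$

**Algorithm 1 (NAC of Xu et al., 2020a).** Start from $w_0$, $\theta_0=0$ and $s_0\sim\xi$. For $t=0,\dots,T-1$:

1. Draw $a_t,a_t'$ independently from $\pi_{w_t}(\cdot|s_t)$.
2. Run $\pi_{w_t}$ from $(s_t,a_t)$ for an independent number $n$ of steps, where $\mathbb P(n>j)=\gamma^{j/2}$. From the observed rewards, set $\hat Q_t=\sum_{j<n}\gamma^{j/2}r_j$.
3. Set $g_t=(\hat Q_t-\phi_{w_t}(s_t,a_t)^\top\theta_t)\phi_{w_t}(s_t,a_t)-\hat Q_t\phi_{w_t}(s_t,a_t')-\lambda\theta_t$.
4. Update $\theta_{t+1}=\Pi_R(\theta_t+\beta g_t)$ and $w_{t+1}=w_t+\alpha_t\theta_t$.
5. Draw $s_{t+1}\sim\gamma\mathsf P(\cdot|s_t,a_t)+(1-\gamma)\xi$.

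Here $\Pi_R$ projects onto the ball of radius $R$. The estimate $\hat Q_t\in[0,2H]$ is unbiased for $Q_{w_t}(s_t,a_t)$. One iteration uses at most $2H+1$ transitions in expectation.

### 2.3 Technical Assumptions

**Assumption 1.** The policies have positive densities with respect to a common measure, differentiable in $w$. For all $w,w',s,a$,

$$\|\phi_w(s,a)\|\le C_\phi,\qquad \|\phi_w(s,a)-\phi_{w'}(s,a)\|\le L_\phi\|w-w'\|.$$

Moreover, $M(w)\succeq\mu I$ for some $\mu\in(0,1]$.

When $\lambda>0$, as in Xu et al. (2020a), the last condition holds automatically with $\mu=\lambda$. We do not need their ergodicity assumption.

The residual and the *on-policy* approximation error are

$$e_w=\phi_w^\top\theta(w)-A_w,\qquad \zeta=\sup_w\mathbb E_{\nu_w}e_w^2\le H^2 .$$

For $\lambda=0$, $\zeta$ equals the error $\zeta'=\sup_w\min_\theta\mathbb E_{\nu_w}(\phi_w^\top\theta-A_w)^2$ in (1). If the ridge and minimum-norm solutions differ by at most $C_r\lambda$, as is used for (1), then $\sqrt\zeta\le\sqrt{\zeta'}+C_\phi C_r\lambda$. Thus $\zeta$ accounts for both non-vanishing terms of (1).

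Let $\ell=\max\{0,\log(\pi^*/\pi_{w_0})\}$, with $\ell=\infty$ on any singular part. Define

$$
D_0=\mathbb E_{\nu^*}\ell,\qquad C_1=\mathbb E_{\nu^*}\exp(\ell),\qquad C_{\mathcal A}=\sup\exp(\ell),\qquad C_{\mathcal S}=\|d^*/\xi\|_\infty .
$$

**Assumption 2.** $D_0<\infty$.

Jensen's inequality and a change of measure give $\exp(D_0)\le C_1\le\min\{C_{\mathcal A},1+C_0\}$. Hence $C_1<\infty$ is weaker than the coverage condition in (1), and it requires no coverage of states. A uniform initial policy on finitely many actions has $C_1\le|\mathcal A|$.

**Constants and stepsizes.** Let $\Lambda=\max\{2,H,C_\phi,L_\phi,1/\mu\}$. The letter $C$ denotes a quantity at most $\Lambda^c$ for an absolute constant $c$, and may change between lines. It never depends on $T$, the stepsizes or the coverage coefficients. We write $x\lesssim y$ for $x\le Cy$. For $T\ge2$ we use

$$
R=2\Lambda^3,\qquad \beta=\frac1{\sqrt T},\qquad \alpha_t=\frac{\kappa}{T}\Big(1+\frac t{\sqrt T}\Big),\qquad 0<\kappa\le\Lambda^{-c_0}.\tag{2}
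$$

The absolute constant $c_0$ is large enough for the finitely many conditions of the form $C\kappa\le1$ in the proofs. The schedule needs no knowledge of $\zeta$ or of coverage. Let $\tau_k=\sum_{t<k}\alpha_t$, and let $\mathcal F_t$ be the history up to and including $s_t$.

## 3 Main Results

We first reduce Algorithm 1 to a perturbed NPG recursion. We then prove global convergence and show that the floors are tight.

### 3.1 Analysis of the Tracking Error of the Critic

**Theorem 1.** *Under Assumption 1 and (2), there is an adapted sequence $z_0,\dots,z_T$ with $\|z_0-w_0\|\lesssim\kappa$ and*

$$z_{t+1}=z_t+\alpha_t\big(\theta(z_t)+\chi_{t+1}+\rho_t\big),\qquad \mathbb E[\chi_{t+1}|\mathcal F_t]=0,\qquad \|\chi_{t+1}\|,\|\rho_t\|\lesssim1 .$$

*Define*

$$\Delta_t=J^*-\mathbb EJ(z_t),\qquad \bar\Delta_k=\frac1{\tau_k}\sum_{t<k}\alpha_t\Delta_t,\qquad S=\kappa(\bar\Delta_T+\beta+\sqrt\zeta).$$

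*Then:*

1. $\sum_{t<T}\alpha_t\mathbb E(\|\rho_t\|+\alpha_t)^2\lesssim S$.
2. $\Delta_t\le\Delta_i+CS$ *for* $i\le t\le T$, *and* $J^*-\mathbb EJ(w_T)\le\Delta_T+CS$.
3. $T^{-1}\sum_{T/2\le t<T}\mathbb E\|\nabla J(w_t)\|^2\lesssim\beta S/\kappa^2$.

The optimality gap enters $S$ with the small factor $\kappa$, which lets us absorb it later. The proof is in Appendix B.

*Proof Sketch of Theorem 1.*

**Step 1.** *Removing Markov bias.* A Poisson correction makes the critic's noise a martingale difference.

**Step 2.** *Bounding tracking moments.* We control the second and fourth moments of the tracking error.

**Step 3.** *Shifting the actor.* The shift cancels the leading effect of that error.

**Step 4.** *Bounding the actor's movement.* With the warm-up in (2), summation by parts bounds the weighted movement by the average gap. ∎

### 3.2 Global Convergence Analysis of NAC

Define $\omega=\min\{\omega_1,\omega_2\}$, where

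$$
\omega_1=H^2\sqrt{(1+D_0)\,C_{\mathcal S}\,C_{\mathcal A}^{H}\,\zeta},\qquad
\omega_2=H^2C_1\exp\Big(-\frac{\sqrt{\log_+(1/\zeta)}}{5H}\Big).
$$

A floor with an infinite coefficient is read as $+\infty$. Neither floor depends on $d$, $C_\phi$, $L_\phi$ or $\mu$.

**Theorem 2.** *Under Assumptions 1 and 2 and the choice (2), Algorithm 1 satisfies*

$$
J^*-\mathbb EJ(w_T)\le 18\,\omega+\frac{C\,(D_0+\log T)}{\kappa\sqrt T}.\tag{3}
$$

*If $\hat T$ is uniform on the integers in $[T/2,T)$, then also*

$$
\mathbb E\|\nabla J(w_{\hat T})\|^2\le\frac C{\kappa^2}\Big(\frac{\min\{\omega,1\}}{\sqrt T}+\frac{D_0+\log T}{T}\Big).\tag{4}
$$

*With $\kappa=\Lambda^{-c_0}$ and $\epsilon\in(0,1)$, an expected gap of at most $\epsilon+18\omega$ is reached after*

$$\Lambda^{\mathcal O(1)}\,\big(D_0+\log(\Lambda/\epsilon)\big)^2\,\epsilon^{-2}$$

*expected transitions.*

Coverage enters the sample complexity only through $D_0\le\log C_1$. The factor $C_{\mathcal A}^H$ multiplies the approximation error alone.

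Nothing is lost relative to transfer-based guarantees. Corollary 3.6 of Naskar et al. (2026) states that bounded scores, uniform Fisher non-degeneracy and a uniform transfer error $\epsilon_{\rm bias}$ imply $J^*-J(w)\le H\sqrt{\epsilon_{\rm bias}}$ for all $w$. Under those assumptions, our output meets that floor as well.

Unlike that floor, (3) can certify improvement from a poor start. For example, tabular softmax policies represent $A_w$ exactly with the coefficient vector $A_w$. Hence $\zeta\le\lambda|\mathcal S||\mathcal A|H^2$. From the uniform policy, $\omega\to0$ as $\lambda\to0$ in every finite MDP.

For fixed $\Lambda$ and $D_0$, (4) gives squared gradient norm $\epsilon$ after $\tilde{\mathcal O}(\epsilon^{-1}+\min\{\omega,1\}^2\epsilon^{-2})$ samples, with no bias from $\lambda$. The AC bound of Xu et al. (2020a) is $\tilde{\mathcal O}(\epsilon^{-2.5})$ with bias $\mathcal O(\lambda)$.

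As in (1), the constants depend on $1/\lambda$ when the Fisher matrix is singular. Shrinking $\lambda$ together with $\epsilon$ therefore increases the exponent of $1/\epsilon$. The proof of Theorem 2 is in Appendix C.

*Proof Sketch of Theorem 2.*

**Step 1.** *Deriving pathwise inequalities.* One inequality relates $\log(\pi^*/\pi_{z_t})$ to accumulated value gaps. Another shows that each state's value is nearly monotone.

**Step 2.** *Stopping at a barrier.* Before the log ratio crosses a barrier, the action is covered. At the crossing, the state's average gap is bounded by error terms alone. This gives a Bellman-type inequality that charges an action's error only while the action is covered.

**Step 3.** *Changing measure.* We unroll this inequality along an optimal trajectory and bound its terms by $\zeta$.

**Step 4.** *Passing to the last iterate.* We apply the bound at the best intermediate time and use Theorem 1. ∎

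### 3.3 Lower Bounds on the Error Floor

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $p\in(0,1/2]$. For every sufficiently small $\bar\zeta>0$, each of the following holds for some finite MDP and one-parameter policy class with $\zeta=\zeta'\le\bar\zeta$ at $\lambda=0$.*

*(a) $C_{\mathcal S}\le3$, $C_{\mathcal A}=1/p$, and*

$$J^*-\sup_wJ(w)\ge\tfrac19\sqrt{H\,C_{\mathcal A}^H\,\bar\zeta}.$$

*(b) $C_0\le4H/\gamma$, and*

$$J^*-\sup_wJ(w)\ge\exp\Big(-3\sqrt{\log(1/\gamma)\log(1/\bar\zeta)}\Big).$$

*Both instances satisfy Assumptions 1 and 2, have $\inf_wF(w)>0$, and mix geometrically, uniformly over policies.*

Among floors that depend only on $\gamma$, coverage and $\zeta$, part (a) shows that $\omega_1$ is optimal for bounded $C_{\mathcal S}$, up to a factor $\mathcal O(H^{3/2}\sqrt{\log C_{\mathcal A}})$. Part (b) shows that the order $\sqrt{\log(1/\zeta)}$ in $\omega_2$ is optimal for each fixed $\gamma$.

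The instances satisfy the assumptions of Xu et al. (2020a), and their constant $C_r$ is finite. Letting $T\to\infty$ and then $\lambda\to0$ in (1) would give $J^*-\sup_wJ(w)=\mathcal O(\sqrt{\bar\zeta})$. This contradicts (b). The proof of Theorem 3 is in Appendix D.

*Proof Sketch of Theorem 3.*

**Step 1.** *Following the exact flow.* The policy class traces the tabular NPG flow, along which the regression is exact.

**Step 2.** *Freezing after coverage is lost.* Once the flow has made an optimal action or path rare, the class stops improving it. The resulting residual is almost invisible on-policy. ∎

## 4 Conclusion

We showed that single-loop on-policy NAC converges globally at rate $\tilde{\mathcal O}(T^{-1/2})$, up to an explicit floor, when only its initialization covers the optimal policy. We also identified the optimal dependence of this floor on the approximation error under two forms of initial coverage. Two quantitative gaps remain. We have not optimized the powers of $\Lambda$. Also, as $\gamma\to1$, the coefficient of $\sqrt{\log(1/\zeta)}$ has order $1/H$ in our upper bound and $1/\sqrt H$ in our lower bound.

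---

# Appendices

Throughout, $O(y)$ denotes a term whose norm is $\lesssim y$. We use $\zeta\lesssim\sqrt\zeta\lesssim1$ without comment.

## A Supporting Lemmas

These lemmas are proved in Appendix E.

**Lemma 1.** *If $f_w(s,a)$ is bounded by $C$ and $C$-Lipschitz in $w$, then so is $\mathbb E_{\nu_{w,s}}f_w$, with a larger $C$ and uniformly in $s$. In particular, $V_w$, $Q_w$, $M(w)$ and $M(w)^{-1}$ have these properties.*

**Lemma 2.** *Let $\Gamma_w(s)=(\mathbb E_{\nu_{w,s}}A_w^2)^{1/2}$. For $\|h\|\le1/(4\Lambda^2)$,*

$$\nabla V_w(s)=H\,\mathbb E_{\nu_{w,s}}[A_w\phi_w],\qquad \|\nabla V_{w+h}(s)-\nabla V_w(s)\|\lesssim\Gamma_w(s)\|h\|,\tag{5}$$

$$\|\nabla J(w+h)-\nabla J(w)\|+\|\theta(w+h)-\theta(w)\|\lesssim(\|\theta(w)\|+\sqrt\zeta)\|h\|.\tag{6}$$

*Moreover, $\nabla J(w)=HM(w)\theta(w)$, $\|\theta(w)\|\le\Lambda^3$ and $\|\theta(w)\|^2\lesssim J^*-J(w)$.*

Every displacement to which we apply Lemma 2 has norm $\lesssim\kappa$, so the restriction on $h$ holds.

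**Lemma 3.** *Let $\Xi_{t+1}$ be martingale differences with $|\Xi_{t+1}|\le c_t$, where $c_t$ is $\mathcal F_t$-measurable. For fixed $i$ and $x,y>0$,*

$$\mathbb P\Big(\exists j>i:\ \sum_{t=i}^{j-1}\big(\Xi_{t+1}-\tfrac x2c_t^2\big)\ge y\Big)\le\exp(-xy).$$

## B Proof of Theorem 1

Put $\kappa_t=\alpha_t/\beta=\kappa\beta(1+\beta t)$ and $M_t=M(w_t)$. For $0\le i\le t\le T$,

$$\kappa_t\le2\kappa,\qquad \kappa_t\le(1+\beta(t-i))\kappa_i,\qquad \frac{\kappa}{2\beta}\le\tau_T\le\frac{2\kappa}\beta.\tag{7}$$

**Step 1.** *Removing Markov bias.* Define

$$\psi(w,\theta,s)=H\,\mathbb E_{\nu_{w,s}}[(Q_w-\phi_w^\top\theta)\phi_w-\lambda\theta],\qquad \psi_t=\psi(w_t,\theta_t,s_t).$$

By Lemma 1, $\psi$ is bounded by $C$ and $C$-Lipschitz in $(w,\theta)$ for $\|\theta\|\le R$.

The score has mean zero, so the term containing $a_t'$ does not affect the conditional mean of $g_t$. Thus $\psi(w_t,\theta_t,\cdot)$ is the discounted value function whose one-step reward is that mean. Also, $(1-\gamma)\mathbb E_\xi\psi(w,\theta,\cdot)=-M(w)(\theta-\theta(w))$. The Bellman equation and line 5 of Algorithm 1 now show that

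$$m_{t+1}=g_t+\psi(w_t,\theta_t,s_{t+1})-\psi_t+M_t(\theta_t-\theta(w_t))$$

is a martingale difference, with $\|m_{t+1}\|\lesssim1$. Set

$$u_t=\theta_t-\theta(w_t)+\beta\psi_t,\qquad p_t=\theta_{t+1}-\theta_t-\beta g_t,\qquad f_t=\theta(w_{t+1})-\theta(w_t).$$

Both parameters move by $O(\beta)$ in one iteration. Therefore

$$u_{t+1}=u_t-\beta M_tu_t+\beta m_{t+1}+p_t-f_t+O(\beta^2),\tag{8}$$

with $\|u_t\|\lesssim1$ and $\|u_{t+1}-u_t\|\lesssim\beta$. Define

$$z_t=w_t+\kappa_tM_t^{-1}u_t,\qquad Y_t=\|u_t\|^2,\qquad v_t=\|\theta(z_t)\|.$$

Applying (6) at $z_t$, and then at $w_t$, gives

$$
\begin{aligned}
\|\theta(w_t)-\theta(z_t)\|&\lesssim\kappa_t(v_t+\sqrt\zeta)\|u_t\|,\\
\|\theta_t\|&\lesssim v_t+\|u_t\|+\beta,\\
\|f_t\|&\lesssim\alpha_t(v_t+\sqrt\zeta)\|\theta_t\|\lesssim\alpha_t(v_t+\sqrt\zeta\,\|u_t\|+\beta).
\end{aligned}\tag{9}
$$

Next consider the projection term, which satisfies $\|p_t\|\lesssim\beta$. The point $\theta(w_t)$ lies in the ball, so $\langle\theta_{t+1}-\theta(w_t),p_t\rangle\le0$. If $p_t\ne0$, then $\|\theta_{t+1}-\theta(w_t)\|\ge R/2\ge1$. Since $\theta_{t+1}-\theta(w_t)=u_t+O(\beta)$, we obtain

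$$\langle u_t,p_t\rangle\le C\beta^2,\qquad \|p_t\|\lesssim\beta(Y_t+\beta^2).\tag{10}$$

**Step 2.** *Bounding tracking moments.* By (8)–(10),

$$Y_{t+1}\le(1-2\beta\mu)Y_t+2\beta\langle u_t,m_{t+1}\rangle+C\beta\kappa_t\|u_t\|(v_t+\|u_t\|)+C\beta^2 .$$

For small $\kappa$, Young's inequality yields

$$Y_{t+1}\le(1-\beta\mu)Y_t+C\beta(\beta+\kappa_t^2v_t^2)+2\beta\langle u_t,m_{t+1}\rangle .$$

Square this inequality and take the conditional expectation. By convexity, the square of the predictable part is at most $(1-\beta\mu)Y_t^2+C\beta(\beta^2+\kappa_t^4v_t^4)$. The martingale part contributes $C\beta^2Y_t\le\beta\mu Y_t^2/2+C\beta^3$. Since $\kappa_tv_t\lesssim1$, for $k\in\{1,2\}$ we have

$$\mathbb EY_{t+1}^k\le\varpi\,\mathbb EY_t^k+C\beta(\beta^k+\kappa_t^2\mathbb Ev_t^2),\qquad \varpi=1-\beta\mu/2 .$$

Unrolling gives

$$\mathbb EY_t^k\lesssim\varpi^t+\beta^k+\beta\sum_{i<t}\varpi^{t-1-i}\kappa_i^2\mathbb Ev_i^2 .$$

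Let $W=\sum_{t<T}\alpha_t\kappa_t^2\mathbb Ev_t^2$. We have $\sup_{j\ge0}(1+\beta j)\varpi^{j-1}\lesssim1$ and $\beta\sum_{j\ge0}(1+\beta j)\varpi^{j-1}\lesssim1$. Together with (7), these imply

$$\sum_{t<T}\alpha_t\mathbb EY_t^k\lesssim\kappa\beta^{k-1}+W,\qquad \kappa_T\mathbb EY_T\lesssim\kappa\beta+W.\tag{11}$$

**Step 3.** *Shifting the actor.* By definition,

$$z_{t+1}-z_t=\alpha_t\theta_t+\kappa_tM_t^{-1}(u_{t+1}-u_t)+(\kappa_{t+1}M_{t+1}^{-1}-\kappa_tM_t^{-1})u_{t+1}.$$

Substitute (8), and use $\theta_t-u_t=\theta(w_t)+O(\beta)$ and $(\kappa_{t+1}-\kappa_t)/\alpha_t=(1+\beta t)^{-1}$. This gives the claimed recursion, with $\chi_{t+1}=M_t^{-1}m_{t+1}$ and

$$
\begin{aligned}
\|\rho_t\|&\lesssim\|\theta(w_t)-\theta(z_t)\|+\frac{\|p_t\|+\|f_t\|}\beta+\beta+\Big(\frac1{1+\beta t}+\kappa_t\|\theta_t\|\Big)(\|u_t\|+\beta)\\
&\lesssim\kappa_tv_t+Y_t+\sqrt{\zeta Y_t}+\beta+(1+\beta t)^{-2}.
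\end{aligned}
$$

In particular, $\|\rho_t\|\lesssim1$. Write $\varrho_t=\|\rho_t\|+\alpha_t$. Since $\sum_t\alpha_t(1+\beta t)^{-4}\le2\kappa\beta$, (7) and (11) give

$$\sum_{t<T}\alpha_t\big(\mathbb E\varrho_t^2+\alpha_t\sqrt\zeta\big)\lesssim W+\kappa(\beta+\sqrt\zeta).\tag{12}$$

**Step 4.** *Bounding the actor's movement.* Lemma 2 gives $\langle\nabla J(z_t),\theta(z_t)\rangle\ge\mu v_t^2$ and $\|\nabla J(z_t)\|\lesssim v_t$. By (6), the Taylor remainder of $J(z_{t+1})$ around $z_t$ is $O(\alpha_t^2(v_t+\sqrt\zeta))$. Young's inequality then gives

$$\Delta_{t+1}\le\Delta_t-\tfrac\mu2\alpha_t\mathbb Ev_t^2+C\alpha_t\big(\mathbb E\varrho_t^2+\alpha_t\sqrt\zeta\big).\tag{13}$$

Because $\kappa_t^2-\kappa_{t-1}^2\le2\kappa\beta\alpha_t$ and $0\le\Delta_t\le H$, summation by parts yields

$$\sum_{t<T}\kappa_t^2(\Delta_t-\Delta_{t+1})\le\kappa^2\beta^2H+4\kappa^2\bar\Delta_T .$$

Multiply (13) by $\kappa_t^2$, sum, and use (12). We obtain $W\lesssim\kappa^2(\bar\Delta_T+\beta+\sqrt\zeta+W)$. For small $\kappa$, this gives $W\lesssim\kappa S$.

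The right side of (12) is therefore $\lesssim S$, which proves item 1. Summing (13) proves the first part of item 2. In particular, $\Delta_T\le\bar\Delta_T+CS$. By Lemma 2 and (11),

$$\mathbb E[J(z_T)-J(w_T)]\lesssim\kappa_T\mathbb E[(v_T+\sqrt\zeta)\|u_T\|]\lesssim\kappa(\Delta_T+\zeta)+\kappa_T\mathbb EY_T\lesssim S .$$

This completes item 2.

Finally, (9) gives $\|\nabla J(w_t)\|^2\lesssim v_t^2+\zeta Y_t$, and $\kappa_t\ge\kappa/2$ for $t\ge T/2$. The left side of item 3 is thus

$$\lesssim\frac{\beta W}{\kappa^3}+\frac{\beta\zeta(\kappa+W)}{\kappa}\lesssim\frac{\beta S}{\kappa^2}.\qquad∎$$

## C Proof of Theorem 2

In this appendix, a subscript $t$ on $\pi,V,A,\phi,e,\Gamma,\nu$ refers to the parameter $z_t$. Statements about pairs $(s,a)$ hold $\nu^*$-almost everywhere. Define

$$\delta_t=V^*-V_t\in[0,H],\qquad U_k=\sum_{t<k}\alpha_t\delta_t,\qquad y_t=\log\frac{\pi^*}{\pi_t},\qquad \zeta_t(s)=\mathbb E_{\nu_{t,s}}e_t^2 .$$

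Write $\mathsf Pf(s,a)=\mathbb E_{s'\sim\mathsf P(\cdot|s,a)}f(s')$. Optimal actions satisfy $Q^*(s,a)=V^*(s)$, so $A_t(s,a)=\delta_t(s)-\gamma\mathsf P\delta_t(s,a)$.

**Step 1.** *Deriving pathwise inequalities.* We construct nonnegative random variables $N_1(s,a)$ and $N_2(s)$ whose expectations are $\lesssim S+\beta\log T$, uniformly in $(s,a)$. For all $1\le k\le T$ and $0\le i\le j\le k$, they satisfy

$$y_k+U_k(s)\le\ell+1-\gamma+\gamma\mathsf PU_k+\tau_k\Big(H\sum_{t<k}\alpha_te_t^2+N_1\Big),\tag{14}$$

$$\delta_j(s)\le\delta_i(s)+H\sum_{t<k}\alpha_t\zeta_t(s)+N_2(s).\tag{15}$$

Suppressed arguments are $(s,a)$.

To prove (14), use the smoothness of $\log\pi_w$ and the identity $\phi_t^\top\theta(z_t)=A_t+e_t$:

$$y_{t+1}\le y_t-\alpha_tA_t+\alpha_t|e_t|+C\alpha_t\varrho_t+\Xi_{t+1},\qquad \Xi_{t+1}=-\alpha_t\phi_t^\top\chi_{t+1}.$$

Sum over $t<k$ and put $\eta=1/(4H)$. Four terms each contribute an additive $\eta$.

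- For small $\kappa$, the bound $\|z_0-w_0\|\lesssim\kappa$ gives $y_0\le\ell+\eta$.
- The inequality $x\le\eta/\tau_k+H\tau_kx^2$ gives $\sum_{t<k}\alpha_t|e_t|\le\eta+\tau_kH\sum_{t<k}\alpha_te_t^2$.
- Similarly, $C\sum_{t<k}\alpha_t\varrho_t\le\eta+\tau_kHC^2\sum_{t<T}\alpha_t\varrho_t^2$.
- We have $\sum_{t<k}\Xi_{t+1}\le\eta+\tau_kN_0$, where $N_0=\max_{1\le k\le T}\tau_k^{-1}(\sum_{t<k}\Xi_{t+1}-\eta)_+$.

Lemma 3 applies with $c_t^2=C\beta\alpha_t$. Taking $x=2b/(C\beta)$ gives $\mathbb P(N_0>b)\le\exp(-2b\eta/(C\beta))$, so $\mathbb EN_0\lesssim\beta$. Since $4\eta=1-\gamma$, (14) holds with $N_1=N_0+HC^2\sum_{t<T}\alpha_t\varrho_t^2$. Theorem 1 bounds its expectation.

To prove (15), apply (5) and let $\Xi'_{t+1}=-\alpha_t\langle\nabla V_t(s),\chi_{t+1}\rangle$. Then

$$
\begin{aligned}
V_{t+1}(s)-V_t(s)&\ge\alpha_tH\,\mathbb E_{\nu_{t,s}}[A_t^2+A_te_t]-C\alpha_t\Gamma_t(s)\varrho_t-\Xi'_{t+1}\\
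&\ge\alpha_t\big(\tfrac12\Gamma_t(s)^2-H\zeta_t(s)-C\varrho_t^2\big)-\Xi'_{t+1}.
\end{aligned}
$$

Lemma 3 now applies with $c_t^2=C\beta\alpha_t\Gamma_t(s)^2$. Take $x=1/(C\beta)$ and a union bound over $i<T$. This gives

$$\mathbb E\max_{i\le j\le T}\sum_{t=i}^{j-1}\big(\Xi'_{t+1}-\tfrac12\alpha_t\Gamma_t(s)^2\big)\le C\beta(1+\log T).$$

Let $N_2(s)$ be this maximum plus $C\sum_{t<T}\alpha_t\varrho_t^2$. Then (15) follows.

**Step 2.** *Stopping at a barrier.* Fix a run of the algorithm. Let $\mathbb E^*$ denote expectation over an independent trajectory $(s_j,a_j)$ of $\pi^*$. Define

$$X(s,a)=1+\mathbb E^*\Big[\sum_{j\ge0}\gamma^j\ell(s_j,a_j)\,\Big|\,s_0=s,a_0=a\Big],\qquad B(s)=\mathbb E_{a\sim\pi^*}X(s,a).$$

Then $X\ge1$ and $X=\ell+1-\gamma+\gamma\mathsf PB$. Also, $\bar B:=\mathbb E_\xi B=1+HD_0$.

Let $\sigma(s,a)$ be the first $t$ with $y_t(s,a)>X(s,a)$, or $\infty$ if there is none. Since $y_0\le\ell+\eta\le X$, we have $\sigma\ge1$. For $k\ge1$, put

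$$q_k(s,a)=\max_{1\le t\le k}\frac{\big[U_t(s)-(X-y_t)_+\big]_+}{\tau_t}\in[0,H],\qquad \bar q_k(s)=\mathbb E_{a\sim\pi^*}q_k(s,a).$$

Because $X\ge1$, we have $(X-y_t)_+\le X-1+\exp(-y_t)$. Moreover, $\mathbb E_{a\sim\pi^*}\exp(-y_t)\le1$. Averaging over $a$ therefore gives

$$U_t(s)\le B(s)+\tau_t\bar q_k(s)\qquad(1\le t\le k).\tag{16}$$

We claim that, with $k'=\min\{k,\sigma(s,a)\}$,

$$q_k(s,a)\le\underbrace{\gamma\mathsf P\bar q_{k'}(s,a)+H\sum_{t<k'}\alpha_te_t^2+N_1}_{b}+\underbrace{H\sum_{t<k}\alpha_t\zeta_t(s)+N_2}_{b'}.\tag{17}$$

For $1\le t\le k'$, apply (16) with index $k'$ at the next state, and substitute into (14). This gives

$$U_t(s)\le X-y_t+\tau_tb,$$

which handles these values of $t$.

Now suppose that $k'=\sigma<k$. Since $y_\sigma>X$, the last display gives $U_\sigma(s)\le\tau_\sigma b$. Hence $\delta_i(s)\le b$ for some $i<\sigma$. By (15), $\delta_j(s)\le b+b'$ for $\sigma\le j\le k$. Thus $U_t(s)\le\tau_t(b+b')$ for $\sigma<t\le k$. This proves (17).

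**Step 3.** *Changing measure.* Fix $1\le n\le T$. Along the optimal trajectory started from $\xi$, set

$$k_0=n,\qquad k_{j+1}=\min\{k_j,\sigma(s_j,a_j)\}.$$

Inequality (17) bounds $q_{k_j}(s_j,a_j)$ by $\gamma$ times the conditional mean of $q_{k_{j+1}}(s_{j+1},a_{j+1})$, plus error terms. Iterate it up to a stopping time $j^\star$ of the trajectory, and bound the remaining $q$ by $H$. Then use (16) and average over the run. We obtain

$$\bar\Delta_n\le\frac{\bar B}{\tau_n}+K\tau_n+H\,\mathbb E^*\gamma^{j^\star}+C(S+\beta\log T),\tag{18}$$

where $K$ is any deterministic upper bound, valid for all $t<n$, on

$$H\,\mathbb E^*\sum_{j<j^\star}\gamma^j\Big(\mathbf 1\{t<k_{j+1}\}\,e_t(s_j,a_j)^2+\mathbf 1\{t<k_j\}\,\zeta_t(s_j)\Big).$$

*Case 1: the floor $\omega_1$.* Take $j^\star=\infty$. If $t<k_{j+1}$, then $\pi^*/\pi_t\le\exp(X)\le3C_{\mathcal A}^H$ at $(s_j,a_j)$. We also have $d^*\le C_{\mathcal S}\xi\le C_{\mathcal S}Hd_{z_t}$ and $\mathbb E_\xi\zeta_t\le\zeta$.

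The two expected sums are therefore at most $3H^2C_{\mathcal S}C_{\mathcal A}^H\zeta$ and $HC_{\mathcal S}\zeta$. We may take $K=4H^3C_{\mathcal S}C_{\mathcal A}^H\zeta$, which gives $\sqrt{\bar BK}\le2\omega_1$.

*Case 2: the floor $\omega_2$.* For an integer $m\ge1$, let

$$j^\star=\min\big\{m,\ \inf\{j:X(s_j,a_j)>m+1\}\big\}.$$

On $\{j<j^\star,\ t<k_{j+1}\}$, the likelihood ratio of $\pi^*$ to $\pi_t$ for the trajectory through $a_j$ is at most $\exp(m(m+1))$. On $\{j<j^\star,\ t<k_j\}$, the same holds for the trajectory through $s_j$.

Under $\pi_t$ we have $\sum_j\gamma^j\mathbb E\,e_t(s_j,a_j)^2\le H\zeta$. The Markov property also gives $\gamma^j\mathbb E\,\zeta_t(s_j)\le\zeta$ for each $j$. Since $H(H+m)\exp(m(m+1))\le H^2\exp(3m^2)$, we may take

$$K=H^2\exp(3m^2)\,\zeta .$$

By Jensen's inequality,

$$\gamma^j\,\mathbb E^*\exp\Big(\frac{X(s_j,a_j)-1}H\Big)\le(1-\gamma)\sum_{i\ge j}\gamma^i\,\mathbb E^*\exp(\ell(s_i,a_i))\le C_1 .$$

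Markov's inequality and $\gamma\le\exp(-1/H)$ now give

$$H\,\mathbb E^*\gamma^{j^\star}\le H(1+mC_1)\exp(-m/H)\le2H^2C_1\exp(-m/(2H)).$$

Let $L=\log_+(1/\zeta)$. If $6\le L<\infty$, choose $m=\lfloor\sqrt{L/6}\rfloor$. The last display is then at most $4\omega_2$. Furthermore, $K\le H^2\sqrt\zeta$ and $\bar B\le HC_1$, so $\sqrt{\bar BK}\le\omega_2$.

If $\zeta=0$, then $K=0$ and we let $m\to\infty$. If $L<6$, then $\omega_2\ge H/2$, and (19) below holds trivially with $\omega_2$ in place of $\omega$. In all cases, $\sqrt\zeta\le2\omega$.

**Step 4.** *Passing to the last iterate.* Use the case that attains $\omega$, and let $\tau^\star=\sqrt{\bar B/K}$. If $\tau_T\le\tau^\star$, take $n=T$. Otherwise, take the smallest $n$ with $\tau_n\ge\tau^\star$. In the latter case, $n\ge2$ implies $\tau_n\le3\tau_{n-1}\le3\tau^\star$. Thus, whenever $n\ge2$,

$$\bar B/\tau_n+K\tau_n\le\bar B/\tau_T+4\sqrt{\bar BK}.$$

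If $n=1$, then $\tau^\star\le\alpha_0\le1/H$, and directly $\bar\Delta_1\le H\le\sqrt{\bar BK}$. By (18), some $n$ therefore satisfies

$$\bar\Delta_n\le\mathcal B+CS,\qquad \mathcal B=8\omega+\bar B/\tau_T+C\beta\log T.\tag{19}$$

Item 2 of Theorem 1 bounds both $\bar\Delta_T$ and $J^*-\mathbb EJ(w_T)$ by $\bar\Delta_n+CS$. For small $\kappa$, both are consequently at most $\mathcal B+\frac12(\bar\Delta_T+\beta+\sqrt\zeta)$. Solving for $\bar\Delta_T$ gives

$$\max\{\bar\Delta_T,\ J^*-\mathbb EJ(w_T)\}\le2\mathcal B+\beta+\sqrt\zeta .$$

Together with (7) and $\sqrt\zeta\le2\omega$, this proves (3). For (4), insert this bound into item 3 of Theorem 1 when $\omega\le1$. When $\omega>1$, use $\bar\Delta_T,\sqrt\zeta\le H$ instead. The transition count follows from (3) and the cost $2H+1$ per iteration. ∎

## D Proof of Theorem 3

**Step 1.** *A common construction.* Both MDPs have actions $\{0,1\}$ and an absorbing state $\top$. Let $w_0=0$ and

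$$\pi_w(1|s)=\operatorname{sig}(f_s(w)),\qquad \operatorname{sig}(x)=\frac1{1+\exp(-x)}.$$

At $\top$ the actions are equivalent, and both $\pi_w$ and $\pi^*$ are uniform.

Put $G_s(w)=Q_w(s,1)-Q_w(s,0)$. The score is $(a-\pi_w(1|s))f_s'(w)$, and the advantage is $(a-\pi_w(1|s))G_s(w)$. The coefficient $\theta=1$ therefore has squared error at most

$$\mathcal E(w)=\sum_sd_w(s)\,\pi_w(1|s)\,(f_s'(w)-G_s(w))^2 .$$

The score is bounded and Lipschitz whenever each $f_s'$ is.

To make the Fisher information uniformly positive, attach to every action an independent label $i\in\{0,1,2\}$. The label has no effect on the MDP. It is drawn with probability $(1+\iota\cos(w+2\pi i/3))/3$, where $0<\iota\le1/2$.

This adds to the score an independent, centered, bounded and Lipschitz term with variance in $[\iota^2/3,\iota^2]$. Let $\pi^*$ draw labels as $\pi_{w_0}$ does. The coverage coefficients are then unchanged, and at $\lambda=0$,

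$$F(w)\ge\iota^2/3,\qquad \zeta\le\sup_w\mathcal E(w)+\iota^2 .$$

In both examples $\top$ is reached at a geometric rate, uniformly over policies. The restarted chains mix geometrically because they regenerate with probability $1-\gamma$ at each step.

**Step 2.** *Proving part (a).* The states are $0,1,\top$, and $\xi$ is uniform. Rewards equal $1$ except where specified.

- At state $1$, action $0$ has reward $0$. Both actions stay at $1$ with probability $q<1$ and otherwise move to $\top$.
- At state $0$, action $1$ moves to $1$. Action $0$ has reward $1-\epsilon_0$ and moves to $\top$.

Thus $V^*\equiv H$, and $\pi^*$ plays action $1$ at states $0$ and $1$.

Let $b=\log((1-p)/p)$ and $h=\gamma/(1-\gamma q)$. Set $f_1(w)=w-b$. Then $f_1'=G_1=1$, and

$$G_0(w)=\epsilon_0-h\,(1-\operatorname{sig}(w-b)).$$

Define $f_0(0)=-b$ and $f_0'=\min\{G_0,0\}$. This derivative is bounded and Lipschitz. We have $C_{\mathcal A}=1/p$ and $C_{\mathcal S}\le3$.

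For $\epsilon_0\le h/2$, the increasing function $G_0$ vanishes at $\bar w=b+\log(h/\epsilon_0-1)\ge0$. Integration gives

$$f_0(\bar w)=-b+\epsilon_0\bar w-h\log(1-\epsilon_0/h)+h\log p .$$

As $\epsilon_0\to0$ and $q\to1$, we have $h\to H-1$ and $\exp(f_0(\bar w))\to p^H/(1-p)\le2p^H$. Fix $q$ close to $1$. For all small $\epsilon_0$, it follows that $\pi_w(1|0)\le3p^H$ whenever $w\ge\bar w$.

For $w\le\bar w$, we have $\mathcal E(w)=0$. For $w\ge\bar w$, we have $0\le G_0\le\epsilon_0$ and $d_w(0)=1/(3H)$, so $\mathcal E(w)\le p^H\epsilon_0^2/H$. Choose $\epsilon_0$ and $\iota$ so that

$$\iota^2=p^H\epsilon_0^2/H=\bar\zeta/2 .$$

Then $\zeta\le\bar\zeta$.

If $w\le\bar w$, both actions at state $0$ have value at most $H-\epsilon_0$. If $w\ge\bar w$, then $f_0(w)\le0$, so action $0$ has probability at least $1/2$. Hence every $w$ satisfies

$$J^*-J(w)\ge\epsilon_0/6\ge\tfrac19\sqrt{Hp^{-H}\bar\zeta}.$$

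**Step 3.** *Proving part (b).* Take $n\ge2$ with $x:=\gamma^n\le1/2$. Set

$$\bar w=2n^2\log(1/\gamma),\qquad \epsilon_0=\frac1{2\bar w+2}.$$

The states are $0,1,\dots,n,\top$, with $\xi(1)=x/2$ and $\xi(0)=1-x/2$. Rewards equal $0$ except where specified.

- At state $0$, action $0$ has reward $1$ and moves to $\top$. Action $1$ moves to $j\in\{1,\dots,n\}$ with probability proportional to $\gamma^{j-1}$.
- At state $j\ge1$, action $0$ moves to $\top$. Action $1$ moves to $j+1$ if $j<n$. At $j=n$, it has reward $\epsilon_0$ and moves to $\top$.

The optimal policy plays $0$ at state $0$ and plays $1$ at states $1,\dots,n$. Initialize $\pi_{w_0}(1|0)=1/2$ and $\pi_{w_0}(1|j)=x/2$. Then

$$\nu^*(j,1)=(1-\gamma)\gamma^{j-1}x/2,\qquad \nu_{w_0}(j,1)\ge(1-\gamma)^2\gamma^jx/8 .$$

The second bound counts only arrivals from state $0$. The density ratio at $(0,0)$ is $2$, and $d_{w_0}(\top)\ge\gamma/4$. Therefore $C_0\le4H/\gamma$.

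Define the logits for all $w\in\mathbb R$ by

$$f_0'=G_0,\qquad f_j'=\min\{1,(\bar w+1-w)_+\}\,G_j\quad(1\le j\le n).$$

Each $G_s$ is a bounded Lipschitz function of the logit vector. Hence there is a unique global solution, and its derivatives are bounded and Lipschitz.

We have $G_0\le-1/2$ and $0\le G_j\le\epsilon_0$. Thus $f_j(w)\le f_j(0)+1/2$ for all $w$. It follows that $\pi_w(1|j)\le x$ and $G_j\le x^{n-j}$.

For $w\le\bar w$, again $\mathcal E(w)=0$. For $w\ge\bar w$, we have $\pi_w(1|0)\le\exp(-\bar w/2)=x^n$. Each state $j$ is visited at most once, so $d_w(j)\le x^j+x^n\le2x^j$. Hence $\mathcal E(w)\le2nx^n$. Taking $\iota^2=x^n$ gives $\zeta\le3n\gamma^{n^2}$.

On the other hand, the loss from state $1$ alone gives, for every $w$,

$$J^*-J(w)\ge\frac x2\,\gamma^{n-1}\epsilon_0(1-x^n)\ge\frac{\gamma^{2n}\epsilon_0}4 .$$

Choose the smallest admissible $n$ with $3n\gamma^{n^2}\le\bar\zeta$. As $\bar\zeta\to0$, we have $n\sim\sqrt{\log(1/\bar\zeta)/\log(1/\gamma)}$. The last lower bound then equals

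$$\exp\Big(-(2+o(1))\sqrt{\log(1/\gamma)\log(1/\bar\zeta)}\Big),$$

which proves (b). ∎

## E Proof of Supporting Lemmas in Appendix A

**Proof of Lemma 1.** Since $\nabla\pi_w=\pi_w\phi_w$, we have $\|\pi_w(\cdot|s)-\pi_{w'}(\cdot|s)\|_1\le C_\phi\|w-w'\|$. Change one action kernel at a time. The two laws of $(s_j,a_j)$ then differ by at most $(j+1)C_\phi\|w-w'\|$ in $L^1$. Summation gives

$$\|\nu_{w,s}-\nu_{w',s}\|_1\le HC_\phi\|w-w'\|,$$

which proves the first claim. Apply it to the mean reward and to $\phi_w\phi_w^\top$ to obtain the claims for $V_w$ and $M(w)$. The remaining claims follow from the Bellman equation and $M(w)\succeq\mu I$. ∎

**Proof of Lemma 2.** Let $L_j(h)=\prod_{i\le j}\pi_{w+h}(a_i|s_i)/\pi_w(a_i|s_i)$. The performance difference identity (Kakade and Langford, 2002) states that $V_{\pi}(s)-V_w(s)=H\,\mathbb E_{\nu_{\pi,s}}A_w$. It gives

$$V_{w+h}(s)-V_w(s)=\sum_{j\ge0}\gamma^j\,\mathbb E_{w,s}[L_j(h)A_w(s_j,a_j)],$$

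where the trajectory follows $\pi_w$ from $s$. For the permitted $h$,

$$|\log L_j(h)|\le(j+1)C_\phi\|h\|\le\frac{j+1}{4H},\qquad \nabla L_j(h)=L_j(h)\sum_{i\le j}\phi_{w+h}(s_i,a_i).$$

Since $\gamma\le\exp(-1/H)$, dominated convergence allows termwise differentiation. At $h=0$, the terms with $i<j$ vanish because the advantage is conditionally centered. This proves the gradient formula in (5).

Furthermore,

$$\|\nabla L_j(h)-\nabla L_j(0)\|\lesssim b_j\|h\|,\qquad b_j=(j+1)^2\exp\Big(\frac{j+1}{4H}\Big).$$

By the Cauchy–Schwarz inequality,

$$\sum_j\gamma^jb_j\,\mathbb E_{w,s}|A_w(s_j,a_j)|\le\Big(\sum_j\gamma^jb_j^2\Big)^{1/2}\sqrt H\,\Gamma_w(s)\lesssim\Gamma_w(s).$$

This completes (5).

Averaging over $\xi$ gives $\nabla J(w)=HM(w)\theta(w)$. It also gives the gradient part of (6), because

$$\mathbb E_\xi\Gamma_w\le(\mathbb E_{\nu_w}A_w^2)^{1/2}\le C_\phi\|\theta(w)\|+\sqrt\zeta .$$

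The other part of (6) follows from Lemma 1 and the identity

$$M(w+h)\big(\theta(w+h)-\theta(w)\big)=\frac{\nabla J(w+h)-\nabla J(w)}H-\big(M(w+h)-M(w)\big)\theta(w).$$

Next, $\|\theta(w)\|\le HC_\phi/\mu\le\Lambda^3$. By (6), $\nabla J$ is therefore globally Lipschitz with a constant $L_J\lesssim1$. Finally,

$$J^*\ge J\big(w+\nabla J(w)/L_J\big)\ge J(w)+\frac{\|\nabla J(w)\|^2}{2L_J}.$$

Together with $\|\theta(w)\|\le\|\nabla J(w)\|/\mu$, this proves the last claim. ∎

**Proof of Lemma 3.** By Hoeffding's lemma, $\exp\big(\sum_{t=i}^{j-1}(x\Xi_{t+1}-x^2c_t^2/2)\big)$ is a nonnegative supermartingale in $j$ that starts at $1$. By Ville's maximal inequality, it reaches $\exp(xy)$ with probability at most $\exp(-xy)$. ∎

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22.

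Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Fatkhullin, I., Barakat, A., Kireeva, A., and He, N. (2023). Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. *ICML*.

Ge, C., Yin, C. H., Liang, H., and Zhang, J. (2026). Why GRPO needs normalization: A local-curvature perspective on adaptive gradients. arXiv:2601.23135.

Hamza, I. and Chen, Z. (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.

Hu, Y., Ji, Z., and Telgarsky, M. (2022). Actor-critic is implicitly biased towards high entropy optimal policies. *ICLR*. arXiv:2110.11280.

Huang, A., Jiang, N., Kakade, S. M., Malladi, S., Krishnamurthy, A., and Foster, D. J. (2026). A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.

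Kakade, S. M. (2001). A natural policy gradient. *NIPS*.

Kakade, S. M. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Konda, V. R. and Tsitsiklis, J. N. (2000). Actor-critic algorithms. *NIPS*.

Konda, V. R. and Tsitsiklis, J. N. (2004). Convergence rate of linear two-time-scale stochastic approximation. *Annals of Applied Probability*, 14(2).

Li, Y. and Lan, G. (2023). Policy mirror descent inherently explores action space. arXiv:2303.04386.

Liu, Y., Zhang, K., Başar, T., and Yin, W. (2020). An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*.

Mei, J., Gao, Y., Dai, B., Szepesvári, C., and Schuurmans, D. (2021). Leveraging non-uniformity in first-order non-convex optimization. *ICML*.

Mondal, W. U. and Aggarwal, V. (2024). Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. *AISTATS*. arXiv:2310.11677.

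Naskar, A., et al. (2026). Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297.

Olshevsky, A. and Gharesifard, B. (2023). A small gain analysis of single timescale actor critic. *SIAM Journal on Control and Optimization*, 61(2).

Peters, J. and Schaal, S. (2008). Natural actor-critic. *Neurocomputing*, 71.

Wang, Y., Wang, Y., Zhou, Y., and Zou, S. (2024). Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. *ICML*. arXiv:2406.01762.

Xu, T., Wang, Z., and Liang, Y. (2020a). Non-asymptotic convergence analysis of two time-scale (natural) actor-critic algorithms. arXiv:2005.03557.

Xu, T., Wang, Z., and Liang, Y. (2020b). Improving sample complexity bounds for (natural) actor-critic algorithms. *NeurIPS*. arXiv:2004.12956.
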